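# Criticality measure-based error estimates of order 3/2 for infinite dimensional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems are often discretized with piecewise constant controls and solved until a discrete criticality measure is small. Li and Milz bounded the criticality measure of the infinite dimensional problem by the discrete one plus an error of first order in the mesh width $h$. We raise this order to $3/2$ for the normal map-based measure, using a cellwise reconstruction that needs no further state or adjoint solves. The estimate is two-sided and holds for every discrete iterate. It covers nonconvex objectives, vector-valued controls, and regularizers with piecewise affine proximity operators. It requires neither second-order conditions nor assumptions on active sets. For gradients and data in $H^s$, $s\ge1$, $s\neq 3/2$, the order is $\min\{s,3/2\}$, and no point near the iterate does better in general. For box, sparsity, and volume constraints, we also prove order $3/2$ for the canonical criticality measure and order $2$ for the gap function.

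**AMS subject classifications.** 49M25, 65K10, 65N30, 90C31, 90C48

## 1 Introduction

Functions serve as decision variables in the control of partial differential equations (PDEs), in inverse problems, and in optimal design. Many such problems are nonconvex and lack a Tikhonov term, and their solutions may switch between bounds on sets of unknown geometry. A numerical method returns an approximately critical point of a discretization. We ask how small a criticality measure this output can deliver for the original problem.

We study the problem and its discretization
$$
\min_{u\in U}\ \widehat J(u)+\psi(u),\qquad \min_{u_h\in U_h}\ \widehat j_h(u_h)+\psi_h(u_h). \tag{1}
$$
Here $U_h$ is a finite dimensional subspace of a Hilbert space $U$, the functions $\widehat J$ and $\widehat j_h$ are smooth, and $\psi$ and $\psi_h$ are convex. For $\tau>0$, the normal map-based criticality measure [14], the canonical criticality measure, and the gap function are
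$$
\begin{aligned}
\chi_{\rm nor}(v;\tau)&:=\|\tau(v-\mathrm{prox}_{\psi/\tau}(v))+\nabla\widehat J(\mathrm{prox}_{\psi/\tau}(v))\|,\\
\chi_{\rm can}(u;\tau)&:=\|u-\mathrm{prox}_{\psi/\tau}(u-\nabla\widehat J(u)/\tau)\|,\\
\chi_{\rm gap}(u)&:=\sup_{w\in\mathrm{dom}(\psi)}\{(\nabla\widehat J(u),u-w)+\psi(u)-\psi(w)\}.
\end{aligned}
$$
A subscript $h$ marks their analogues for the discretized problem.

The main theorem of Li and Milz [11, Thm. 1] is the estimate
$$
\chi_{\rm nor}(v_h;\tau)\le\chi_{{\rm nor},h}(v_h;\tau)+\rho(h)+(\tau+L)\rho_{\rm prox}(h)+\ell\rho_\Pi(h). \tag{2}
$$
The functions $\rho$, $\rho_{\rm prox}$, and $\rho_\Pi$ bound the errors in the gradient, the proximity operator, and the projection onto $U_h$. The constants $L$ and $\ell$ are a Lipschitz constant and a regularity bound for $\nabla\widehat J$. For piecewise constant controls, (2) is of first order even if $\rho(h)=O(h^2)$. By [11, Ex. 1], this order cannot be improved at the point $v_h$ itself.

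Our main result, Theorem 1, constructs from any $v_h\in U_h$ a piecewise affine function $\widetilde v_h$ with the same cell averages such that
$$
|\chi_{\rm nor}(\widetilde v_h;\tau)-\chi_{{\rm nor},h}(v_h;\tau)|\le C\big(\rho(h)+h^{\min\{s,3/2\}}\big). \tag{3}
$$
Here $s$ is the Sobolev regularity of the gradient and of the data in $\psi$. The work per cell is bounded, and the optimization error keeps the coefficient one.

The theorem requires a pointwise, piecewise affine proximity operator, as is the case in the applications of [11]. For the linear, semilinear, and bilinear PDEs considered there, the right-hand side of (3) is $O(h^{3/2})$. Examples 1 and 2 show that the exponent is optimal. Example 3 shows that no order above one holds uniformly over all convex integrands.

Li and Milz also report faster empirical rates for $\chi_{\rm can}$ and $\chi_{\rm gap}$ when $\psi_h=\psi$ on $U_h$, and they leave the analysis open [11, sect. 7]. Theorems 2 and 3 give the sharp orders $3/2$ and $2$ for boxes, $L^1$-balls, and volume constraints. No reconstruction is needed for constant bounds, and an explicit rescaling suffices for variable bounds.

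To our knowledge, (2) is the best previous a priori estimate of its kind. Most related work concerns distances between solutions. Meyer and Rösch [12] obtain second order for postprocessed piecewise constant controls, using a Tikhonov term and a condition on the cells that meet the boundary of the active set; see also [10]. From [12] we take the ideas of using the discrete adjoint inside cells and of exploiting that errors with zero cell averages barely affect the gradient. Without a Tikhonov term, distance-based estimates rely on growth conditions [3, 5, 9]. Variational discretization [7] avoids the control error by solving a different discrete problem. The adaptive method in [1] controls state and adjoint errors but does not analyze the control discretization.

Our reconstruction is a slope limiter in the spirit of finite volume methods [16]. The threshold $3/2$ is known from the mapping properties of $f\mapsto|f|$ [2, 13, 15], and our Lemma 1 adapts the decomposition into nodal intervals used in that literature.

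## 2 Notation and preliminaries

Let $D\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain. Let $(\mathcal T_h)$ be a shape-regular family of simplicial meshes with maximal cell diameter $h\le1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, also for vector-valued functions. The mean of $f$ over a set $A$ is $f_A$, and $t_\pm:=\max\{\pm t,0\}$. Polyhedra are closed and convex. Constants $C$ never depend on $h$ or on the discrete iterate.

Unless stated otherwise,
$$
s\in[1,2)\setminus\{3/2\},\qquad \gamma:=\min\{s,3/2\}.
$$
For data in $H^2(D)$, we may take $s=7/4$ and obtain $\gamma=3/2$.

Let $\Pi_h$ and $\Pi_h^1$ be the $L^2$-projections onto the piecewise constant and the discontinuous piecewise affine functions. Then $\Sigma_h:=\Pi_h^1-\Pi_h$ is the projection onto the piecewise affine functions with zero cell averages. We use the standard bounds $\|\Sigma_hf\|\le\|f-\Pi_hf\|\le h\|\nabla f\|$ and (see [4])
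$$
\sum_{K\in\mathcal T_h}\Big(\|f-\Pi_h^1f\|_{L^2(K)}^2+h^2\|\nabla(f-\Pi^1_hf)\|_{L^2(K)}^2\Big)\le Ch^{2s}\|f\|_{H^s(D)}^2. \tag{4}
$$
Since proximity operators are nonexpansive, we have [11, Lem. 2]
$$
\tau\chi_{\rm can}(\mathrm{prox}_{\psi/\tau}(v);\tau)\le\chi_{\rm nor}(v;\tau). \tag{5}
$$
For $\varepsilon,\delta,\eta\ge0$ and $C\ge1$, the triangle inequality in $\mathbb R^2$ and squaring give
$$
\Big(\varepsilon^2+\big(\eta+\sqrt{C\delta(\delta+\varepsilon)}\big)^2\Big)^{1/2}\le\varepsilon+\eta+C\delta. \tag{6}
$$

The first lemma replaces assumptions on active sets. A level set may be large or irregular, but the gradient carries little energy near it.

**Lemma 1.** *There is $C=C(D,s)$ such that for all $f\in H^s(D)$, $c\in\mathbb R$, and $r>0$,*
$$
\int_{\{|f-c|\le r|\nabla f|\}}|\nabla f|^2\,dx\le Cr^{2\gamma-2}\|f\|_{H^s(D)}^2 .
$$

*Proof.* The case $s=1$ is trivial, so let $\sigma:=s-1>0$. Extend $f$ boundedly to $H^s(\mathbb R^d)$. Choosing at each point the partial derivative of largest modulus bounds the integral by
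$$
d\sum_{i=1}^d\int_{\{|f-c|\le\sqrt d\,r|\partial_if|\}}|\partial_if|^2\,dx .
$$
By Plancherel's theorem, the squared $H^s(\mathbb R)$-norms of $f$ on the lines parallel to an axis integrate to at most $C\|f\|^2_{H^s(\mathbb R^d)}$. It therefore suffices to treat $f\in H^s(\mathbb R)$. We may assume $r<1/2$, since the bound is trivial otherwise.

Put $w:=f'$ and $Z:=\{f=c\}$. The set $Z$ is closed, and $w=0$ almost everywhere on $Z$. For an interval $I$, define
$$
[w]_I^2:=\int_I\int_I\frac{|w(x)-w(y)|^2}{|x-y|^{1+2\sigma}}\,dy\,dx .
$$

*Points far from $Z$.* Suppose that $|f(x)-c|\le r|w(x)|$ and $\operatorname{dist}(x,Z)>2r$. Choose $\xi\in\{\pm2r\}$ such that $\xi w(x)$ and $f(x)-c$ have opposite signs. Then $f(x)-c+\xi w(x)$ has modulus at least $r|w(x)|$, and its sign is opposite to that of $f(x+\xi)-c$. Hence
$$
r|w(x)|\le\int_{x-2r}^{x+2r}|w(y)-w(x)|\,dy\le Cr^{1+\sigma}\Big(\int_{\mathbb R}\frac{|w(x)-w(y)|^2}{|x-y|^{1+2\sigma}}\,dy\Big)^{1/2}.
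$$
These points contribute at most $Cr^{2\sigma}[w]^2_{\mathbb R}\le Cr^{2\gamma-2}[w]_{\mathbb R}^2$.

*Points near $Z$.* Each remaining point outside $Z$ lies in a component $I$ of $\mathbb R\setminus Z$, within distance $2r$ of a finite endpoint. After translation and reflection, this endpoint is $0$ and $I=(0,|I|)$.

Let $J_k:=(0,\min\{2^{k+1}r,|I|,1\})$, and let $n$ be the first index with $|J_n|=\min\{|I|,1\}$. If $|I|\le1$, then $w_{J_n}=0$ because $f=c$ at both endpoints. Otherwise $|w_{J_n}|\le\|w\|_{L^2(I)}$. Every bounded interval $J\subset I$ satisfies $\int_J|w-w_J|^2\le|J|^{2\sigma}[w]_I^2$. Therefore
$$
|w_{J_0}-w_{J_n}|\le\sum_{k<n}|J_k|^{-1/2}|J_{k+1}|^{\sigma}[w]_I\le C\sum_{k<n}(2^kr)^{\sigma-1/2}[w]_I\le Cr^{\gamma-3/2}[w]_I,
$$
where we used $\sigma\ne1/2$ and $2^kr<1$ for $k<n$. It follows that
$$
\int_{J_0}w^2\le(2r)^{2\sigma}[w]_I^2+2r\,w_{J_0}^2\le Cr^{2\gamma-2}\big(\|w\|^2_{L^2(I)}+[w]_I^2\big).
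$$
The components are disjoint, so summing over them and their endpoints completes the proof. ∎

We need a discrete version in which the cell averages may be perturbed arbitrarily. The perturbation will be the optimization error.

**Lemma 2.** *Let $\|f\|_{H^s(D)}\le C_0$ and $c\in\mathbb R$, and let $q$ be piecewise constant. Put $a_K:=\|\Sigma_hf\|_{L^\infty(K)}$. Then*
$$
\sum_{K:\ |q_K-c|\le a_K}|K|\,a_K^2\le Ch^\gamma\big(h^\gamma+\|q-\Pi_hf\|\big),
$$
*where $C$ depends only on $D$, $s$, $C_0$, and the shape regularity.*

*Proof.* Let $\varepsilon:=\|q-\Pi_hf\|$ and $t:=1+\varepsilon h^{-\gamma}$. Let $\xi_K$ be the gradient of $\Pi_h^1f$ on $K$, so that $a_K\le h|\xi_K|$. Let $e_K^2$ be the mean over $K$ of
$$
|\nabla f-\xi_K|^2+h^{-2}|f-\Pi_h^1f|^2 .
$$
We split the cells in the sum into three groups.

(i) If $|f_K-c|>2ta_K$, then $|q_K-f_K|\ge ta_K$. These cells contribute at most $\varepsilon^2/t^2\le h^{2\gamma}$.

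(ii) Cells with $|\xi_K|\le4e_K$ contribute at most $16h^2\sum_K|K|e_K^2\le Ch^{2s}$ by (4).

(iii) Let $|f_K-c|\le2ta_K$ and $|\xi_K|>4e_K$. By Chebyshev's inequality, both $|\nabla f-\xi_K|\le|\xi_K|/2$ and $|f-\Pi^1_hf|\le h|\xi_K|/2$ hold on a subset of $K$ of measure at least $3|K|/4$. On this subset, $|\nabla f|\ge|\xi_K|/2$ and
$$
|f-c|\le(1/2+1+2t)h|\xi_K|\le7th|\nabla f| .
$$
By Lemma 1, these cells contribute at most $Ch^2(7th)^{2\gamma-2}\le Cth^{2\gamma}=Ch^\gamma(h^\gamma+\varepsilon)$. ∎

We also need two facts about polyhedra. The first is Hoffman's bound [8]: for each matrix $A$ there is $C_A$ such that
$$
\operatorname{dist}(y,\{y':Ay'\le c\})\le C_A|(Ay-c)_+| \tag{7}
$$
for all $y$ and all $c$ for which the set is nonempty.

The second is a variant of the basis decomposition of parametric linear programming; cf. [17]. For a finite set $\mathcal L$ of real affine functions on $\mathbb R^n$ and $\bar z\in\mathbb R^n$, define
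$$
\mathcal L[\bar z]:=\{z:\ \Lambda(z)\le0\text{ for all }\Lambda\in\mathcal L\text{ with }\Lambda(\bar z)\le0\}.
$$
This polyhedron contains $\bar z$ and shrinks when $\mathcal L$ is enlarged. Only finitely many such polyhedra occur as $\bar z$ varies.

**Lemma 3.** *Let $\Omega$ be a polyhedron, and let $M:\Omega\to\mathbb R^n$ be affine. There are a finite set $\mathcal L$ and a constant $C$ with the following property. For each $\bar w\in\Omega$ and $\bar z:=M(\bar w)$, there is a matrix $R$ with $|R|\le C$ such that*
$$
\bar w+R(z-\bar z)\in\Omega\quad\text{and}\quad M(\bar w+R(z-\bar z))=z\qquad\text{for all }z\in\mathcal L[\bar z].
$$

*Proof.* Splitting variables and adding slacks, we write
$$
\{w\in\Omega:M(w)=z\}=\{Ey:y\in Y(z)\},\qquad Y(z):=\{y\ge0:Ay=c(z)\},
$$
with fixed matrices $A,E$ and an affine map $c$. For each set $I$ of linearly independent columns of $A$, including the empty set, let $y_I(z)$ be the vector supported on $I$ with entries $A_I^\dagger c(z)$, where $\dagger$ denotes the pseudoinverse. The map $y_I$ is affine.

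Let $\mathcal L$ consist of the components of $-y_I$ and $\pm(Ay_I-c)$ for all $I$. Then $y_I(\bar z)\in Y(\bar z)$ implies $y_I(z)\in Y(z)$ for all $z\in\mathcal L[\bar z]$.

Write $\bar w=E\bar y$ with $\bar y\in Y(\bar z)$. The polyhedron $Y(\bar z)$ is pointed, and its vertices are of the form $y_I(\bar z)$. Thus
$$
\bar y=\sum_I\theta_Iy_I(\bar z)+y_\infty,
$$
where the convex weights $\theta_I$ are supported on sets $I$ with $y_I(\bar z)\in Y(\bar z)$, and where $y_\infty\ge0$ and $Ay_\infty=0$. For $z\in\mathcal L[\bar z]$, the vector $\sum_I\theta_Iy_I(z)+y_\infty$ lies in $Y(z)$. Its image under $E$ is the required affine map. The derivative $R$ is a convex combination of finitely many fixed matrices. ∎

## 3 Optimization problems and their discretizations

Let $U:=L^2(D)^m$, and let $U_h$ be the subspace of piecewise constant functions. We use the approximation framework of [11] in reduced form.

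**Assumption 1.**

(a) The functions $\psi:U\to(-\infty,\infty]$ and $\psi_h:U_h\to(-\infty,\infty]$ are proper, closed, and convex. Their domains lie in an open set $V_U\subset U$.

(b) The functions $\widehat J,\widehat J_h:V_U\to\mathbb R$ are continuously differentiable, and $\widehat j_h$ is the restriction of $\widehat J_h$ to $U_h\cap V_U$.

(c) For all $u_h\in\mathrm{dom}(\psi_h)$, we have $\|\nabla\widehat J_h(u_h)-\nabla\widehat J(u_h)\|\le\rho(h)$.

Part (b) gives $\nabla\widehat j_h=\Pi_h\nabla\widehat J_h$. In PDE-constrained optimization, $\nabla\widehat J_h(u_h)$ is determined by the discrete state and adjoint. Its variation inside the cells is thus available without further PDE solves.

## 4 Error estimates

We impose a scale of regularity conditions indexed by $s$.

**Assumption 2.** There are $\alpha\in\mathbb R$ and $\ell,L>0$ such that $G(u):=\nabla\widehat J(u)-\alpha u$ satisfies the following for all $h$, $u\in\mathrm{dom}(\psi)$, and $u_h\in\mathrm{dom}(\psi_h)$:

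(a) $\|G(u_h)\|_{H^s(D)}\le\ell$;

(b) $\|G(u)-G(u_h)\|\le L\big(\|\Pi_hu-u_h\|+h^{\gamma-1}\|u-u_h\|\big)$.

For $s=1$ and $\alpha=0$, these conditions follow from the $H^1$-bound and the Lipschitz condition used in [11]. The parameter $\alpha$ allows $\widehat J$ to contain a Tikhonov term or a concave quadratic penalty.

**Remark 1.** Part (b) is automatic for sufficiently smooth objectives. Let $W$ be a convex set containing $\mathrm{dom}(\psi)$, $\Pi_h\mathrm{dom}(\psi)$, and $\mathrm{dom}(\psi_h)$ for all $h$. Suppose that, within distance $t_0>0$ of $W$, the map $G$ is bounded in $H^1$ and has a bounded, Lipschitz continuous derivative as a map into $U$.

Put $F:=\widehat J-\frac\alpha2\|\cdot\|^2$ and $w:=u-\Pi_hu$. For $\|e\|=1$ and $|t|\le t_0$, let $\phi(t):=F(u+te)-F(\Pi_hu+te)$. We have $|\phi''|\le C\|w\|$. Since $w\perp U_h$, the $H^1$-bound gives $|\phi|\le Ch\|w\|$. Taylor's formula at $t=t_0\sqrt h$ yields $|\phi'(0)|\le C\sqrt h\|w\|$. Hence $\|G(u)-G(\Pi_hu)\|\le C\sqrt h\|u-u_h\|$, and (b) follows from the Lipschitz continuity of $G$.

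### 4.1 Normal map-based error estimates

The following structural condition takes the place of the bound $\rho_{\rm prox}$ in (2). Section 5.2 gives examples.

**Assumption 3.** There are a polyhedron $B\subset\mathbb R^k$, a function $b\in H^s(D)^k$ with values in $B$, and a map $P:\mathbb R^m\times B\to\mathbb R^m$ with the following properties.

(a) The set $\mathbb R^m\times B$ is a union of finitely many polyhedra $\Omega_j$, on each of which $P$ is affine.

(b) For all $v\in U$ and $v_h\in U_h$, we have pointwise
$$
\mathrm{prox}_{\psi/\tau}(v)=P(v,b),\qquad\mathrm{prox}_{\psi_h/\tau}(v_h)=P(v_h,\Pi_hb).
$$

Define $N(v,\zeta):=\tau v+(\alpha-\tau)P(v,\zeta)$. Both $P$ and $N$ are Lipschitz continuous, being continuous and piecewise affine on a convex set.

We fix two finite families of affine functions, both independent of $h$. Apply Lemma 3 to each $\Omega_j$ and the map $(v,\zeta)\mapsto(N(v,\zeta),\zeta)$, and let $\mathcal L$ be the union of the resulting sets. Then apply Lemma 3 to each of the finitely many polyhedra $\mathcal L[\bar z]$ and the map $(p,\zeta)\mapsto\zeta$, and let $\mathcal L'$ be the union of the resulting sets.

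**Reconstruction.** Given $v_h\in U_h$, put
$$
b_h:=\Pi_hb,\quad u_h:=P(v_h,b_h),\quad p_h:=N(v_h,b_h),\quad g_h:=\nabla\widehat J_h(u_h)-\alpha u_h .
$$
On each cell $K$, perform three steps.

1. Let $\widetilde b$ be the $L^2(K)$-projection of $\Pi_h^1b$ onto the set of affine functions with mean $b_h$ and values in $\mathcal L'[b_h]$.
2. Let $\widetilde p$ be the $L^2(K)$-projection of $p_h-\Sigma_hg_h$ onto the set of affine functions $p$ with mean $p_h$ for which $(p,\widetilde b)$ takes values in $\mathcal L[(p_h,b_h)]$.
3. Choose $\Omega_j\ni(v_h,b_h)$, and let $R$ be the matrix of Lemma 3 for this point. Let $\widetilde v_h$ be the first component of $(v_h,b_h)+R(\widetilde p-p_h,\widetilde b-b_h)$.

The set in step 1 contains the constant $b_h$. By the choice of $\mathcal L'$, the set in step 2 contains a function $p^\sharp$ with
$$
|p^\sharp-p_h|\le C|\widetilde b-b_h|\quad\text{on }K. \tag{8}
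$$
In terms of vertex values, both projections are therefore feasible, strictly convex quadratic programs of bounded size. By Lemma 3,
$$
(\widetilde v_h,\widetilde b)\in\Omega_j\ \text{ on }K,\qquad N(\widetilde v_h,\widetilde b)=\widetilde p,\qquad\Pi_h\widetilde v_h=v_h . \tag{9}
$$

The following theorem is our main result.

**Theorem 1.** *Let $\tau>0$, and let Assumptions 1–3 hold. For all $h$ and all $v_h\in U_h$,*
$$
|\chi_{\rm nor}(\widetilde v_h;\tau)-\chi_{{\rm nor},h}(v_h;\tau)|\le C\big(\rho(h)+h^{\min\{s,3/2\}}\big).
$$
*The feasible control $\widetilde u_h:=\mathrm{prox}_{\psi/\tau}(\widetilde v_h)$ satisfies $\|\widetilde u_h-u_h\|\le C(h+\rho(h))$. The constant depends only on $D$, $s$, the shape regularity, $\tau$, $\alpha$, $\ell$, $L$, $P$, and $\|b\|_{H^s(D)}$.*

The proof rests on two lemmas. The first uses the orthogonality of the optimization error and the error inside the cells. It is valid for any closed subspace $U_h$ of any Hilbert space $U$.

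**Lemma 4.** *Let Assumption 1 hold. For $v_h\in U_h$, put*
$$
u_h:=\mathrm{prox}_{\psi_h/\tau}(v_h),\quad p_h:=\tau(v_h-u_h)+\alpha u_h,\quad g:=G(u_h),\quad\varepsilon:=\|p_h+\Pi_hg\| .
$$
*Then $|\varepsilon-\chi_{{\rm nor},h}(v_h;\tau)|\le\rho(h)$. If $v,p\in U$, $\Pi_hp=p_h$, and $u:=\mathrm{prox}_{\psi/\tau}(v)$, then*
$$
\Big|\chi_{\rm nor}(v;\tau)-\big(\varepsilon^2+\|(I-\Pi_h)(p+g)\|^2\big)^{1/2}\Big|\le\|\tau(v-u)+\alpha u-p\|+\|G(u)-g\| .
$$

*Proof.* The first claim follows from Assumption 1(c) and the identity
$$
\chi_{{\rm nor},h}(v_h;\tau)=\|p_h+\Pi_h(\nabla\widehat J_h(u_h)-\alpha u_h)\|.
$$
By Pythagoras' theorem, the square root equals $\|p+g\|$. Since $\chi_{\rm nor}(v;\tau)=\|\tau(v-u)+\alpha u+G(u)\|$, the triangle inequality gives the second claim. ∎

Under the hypotheses of [11, Thm. 1], the choices $\alpha=0$, $v=v_h$, and $p=p_h$ already sharpen (2) to
$$
\chi_{\rm nor}(v_h;\tau)\le\big((\chi_{{\rm nor},h}(v_h;\tau)+\rho(h))^2+\ell^2\rho_\Pi(h)^2\big)^{1/2}+(\tau+L)\rho_{\rm prox}(h).
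$$
The gain in order comes from the choices $v=\widetilde v_h$ and $p=\widetilde p$.

**Lemma 5.** *Let Assumptions 1–3 hold, and let $g$ and $\varepsilon$ be as in Lemma 4. Then*

(a) $\|\widetilde b-b\|\le Ch^\gamma$,

(b) $\|\widetilde b-b_h\|+\|\widetilde p-p_h\|\le Ch+\rho(h)$,

(c) $\|\widetilde p-p_h+\Sigma_hg\|\le\rho(h)+\sqrt{Ch^\gamma(h^\gamma+\varepsilon)}$.

*Proof.* We first bound constraint violations. Let $\mathcal M\in\{\mathcal L,\mathcal L'\}$, let $z$ be a vector-valued function with $\|z\|_{H^s(D)}\le C$, and let $\bar z$ be piecewise constant. Let $V_K$ be the largest value on $K$ of $\Lambda(\bar z+\Sigma_hz)_+$ among all $\Lambda\in\mathcal M$ with $\Lambda(\bar z_K)\le0$. Set $V_K:=0$ if there is no such $\Lambda$.

Write $\Lambda(y)=\nu\cdot y-c$, $f:=\nu\cdot z$, and $q:=\nu\cdot\bar z$. Then $\Lambda(\bar z+\Sigma_hz)=q-c+\Sigma_hf$. If $q_K\le c$, the positive part of this function on $K$ is at most $a_K=\|\Sigma_hf\|_{L^\infty(K)}$, and it vanishes unless $|q_K-c|\le a_K$. Applying Lemma 2 to each $\Lambda$ gives
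$$
\sum_K|K|V_K^2\le Ch^\gamma\big(h^\gamma+\|\bar z-\Pi_hz\|\big). \tag{10}
$$

Next, identify affine functions on $K$ with their vertex values. The mean over $K$ is the average of these values. Their Euclidean norm is equivalent to $\|\cdot\|_{L^\infty(K)}$ and to $|K|^{-1/2}\|\cdot\|_{L^2(K)}$, uniformly in $K$. The constraints in steps 1 and 2 become linear systems whose matrices belong to a fixed finite list. Apart from selecting the matrix, $p_h$, $b_h$, and $\widetilde b$ affect only the right-hand sides. Hence (7) applies on all cells with one constant.

(a) The function $\Pi_h^1b=b_h+\Sigma_hb$ has the required mean. Using (7) and (10) with $\mathcal M=\mathcal L'$, $z=b$, and $\bar z=b_h$, we get $\|\widetilde b-\Pi_h^1b\|\le Ch^\gamma$. Now apply (4).

(b) Part (a) gives $\|\widetilde b-b_h\|\le Ch$, so $\|p^\sharp-p_h\|\le Ch$ by (8). Projections are nonexpansive, and $\|\Sigma_hg_h\|\le Ch+\rho(h)$. Thus
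$$
\|\widetilde p-p^\sharp\|\le\|p_h-\Sigma_hg_h-p^\sharp\|\le Ch+\rho(h),
$$
and (b) follows.

(c) Let $p^\circ:=p_h-\Sigma_hg$, and let $p'$ be its cellwise projection onto the set in step 2. Nonexpansiveness gives $\|\widetilde p-p'\|\le\rho(h)$.

Use (10) with $\mathcal M=\mathcal L$, $z=(-g,b)$, and $\bar z=(p_h,b_h)$. Then $\|\bar z-\Pi_hz\|=\varepsilon$ and $\bar z+\Sigma_hz=(p^\circ,\Pi^1_hb)$. The function $p^\circ$ has the required mean, and it violates the other constraints of step 2 by at most $V_K+C\|\widetilde b-\Pi_h^1b\|_{L^\infty(K)}$. By (7) and the proof of (a),
$$
\|p'-p^\circ\|^2\le Ch^\gamma(h^\gamma+\varepsilon).
$$
The triangle inequality gives (c). ∎

*Proof of Theorem 1.* We apply Lemma 4 with $v=\widetilde v_h$ and $p=\widetilde p$. We have
$$
(I-\Pi_h)(\widetilde p+g)=(\widetilde p-p_h+\Sigma_hg)+(g-\Pi_h^1g).
$$
Lemma 5(c), (4), and (6) therefore give
$$
\varepsilon\le\big(\varepsilon^2+\|(I-\Pi_h)(\widetilde p+g)\|^2\big)^{1/2}\le\varepsilon+\rho(h)+Ch^\gamma. \tag{11}
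$$
By (9) and Lemma 5(a),
$$
\|\tau(\widetilde v_h-\widetilde u_h)+\alpha\widetilde u_h-\widetilde p\|=\|N(\widetilde v_h,b)-N(\widetilde v_h,\widetilde b)\|\le Ch^\gamma. \tag{12}
$$

It remains to bound the change in $G$. Put $u':=P(\widetilde v_h,\widetilde b)$, so that $\|\widetilde u_h-u'\|\le Ch^\gamma$. On each cell, $(\widetilde v_h,\widetilde b)$ has mean $(v_h,b_h)$ and stays in one polyhedron on which $P$ is affine. Hence $\Pi_hu'=u_h$. Step 3 and Lemma 5(b) give $\|u'-u_h\|\le C(h+\rho(h))$. Consequently,
$$
\|\Pi_h\widetilde u_h-u_h\|\le Ch^\gamma,\qquad\|\widetilde u_h-u_h\|\le C(h+\rho(h)).
$$
Assumption 2(b) now yields $\|G(\widetilde u_h)-g\|\le C(h^\gamma+\rho(h))$. Inserting this bound, (11), and (12) into Lemma 4 proves the theorem. ∎

The next three examples give lower bounds for every point near the discrete control, however it is computed. In each, $D=(0,1)$, the mesh is uniform, $\widehat J_h=\widehat J$, and $\psi_h=\psi|_{U_h}$. We write $\langle u\rangle:=\int_0^1u\,dx$. If $u_h$ is a discrete critical point, then $v_h:=u_h-\nabla\widehat j_h(u_h)/\tau$ satisfies $\mathrm{prox}_{\psi_h/\tau}(v_h)=u_h$ and $\chi_{{\rm nor},h}(v_h;\tau)=0$.

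**Example 1 (order $3/2$ is optimal for a fixed smooth problem).** Let $\psi$ be the indicator function of $\{0\le u\le1\}$. Let $\theta(a):=e^{-1/a}$ for $a>0$ and $\theta(a):=0$ otherwise. Define
$$
\widehat J(u):=\int_0^1xu(x)\,dx-\tfrac12\langle u\rangle^2-\int_0^{\langle u\rangle}\theta(a)\,da .
$$
Then $\nabla\widehat J(u)(x)=x-\langle u\rangle-\theta(\langle u\rangle)$, and Assumptions 1–3 hold for every $s$.

Let $t_h:=\log(2/h)$, and let $x_h$ be the largest grid point not exceeding $1/t_h$. Let $u_h$ be the characteristic function of $(0,x_h)$. Since $0\le\theta(x_h)\le h/2$, the cell averages of $\nabla\widehat J(u_h)$ are negative to the left of $x_h$ and nonnegative to its right. Thus $u_h$ is a discrete critical point.

Let $v\in U$ and $u:=\mathrm{prox}_{\psi/\tau}(v)$ satisfy $\|u-u_h\|\le t_h^{-2}$. For small $h$,
$$
\langle u\rangle\ge 1/t_h-h-t_h^{-2}\ge1/(t_h+3).
$$
Hence $\vartheta:=\theta(\langle u\rangle)\ge e^{-3}h/2$. Moreover, $\langle u\rangle+\vartheta\le1$ for small $h$.

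The set $\{u=1\}$ has measure at most $\langle u\rangle$. Therefore $u<1$ on a subset of $(0,\langle u\rangle+\vartheta)$ of measure at least $\vartheta$. On this subset, $v-u\le0$ and $\nabla\widehat J(u)<0$. It follows that
$$
\chi_{\rm nor}(v;\tau)^2\ge\int_0^\vartheta y^2\,dy\ge e^{-9}h^3/24 .
$$
Improving on order $3/2$ thus requires moving the control by more than $\log(2/h)^{-2}$, which eventually exceeds every positive power of $h$.

The data in the next two examples depend on $h$, but the constants in Assumption 2 do not.

**Example 2 (order $s$ is optimal for $s<3/2$).** Keep $\psi$ from Example 1. Let $\widehat J(u):=(g,u)$ with $g(x):=h^s\sin(2\pi x/h)$. By interpolation, $\|g\|_{H^s}\le C$. Since $\Pi_hg=0$, the control $u_h=0$ is a discrete critical point.

Suppose that $u=\mathrm{prox}_{\psi/\tau}(v)$ satisfies $\|u\|\le1/2$. Then $|\{u=1\}|\le1/4$, whereas $|\{g\le-h^s/2\}|=1/3$. The sign argument of Example 1 gives $\chi_{\rm nor}(v;\tau)\ge h^s/\sqrt{48}$.

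**Example 3 (the number of pieces must be bounded).** Let $\varphi$ be the piecewise affine interpolant of $t^2/2$ at the points $h\mathbb Z\cap[-3,3]$, with $\varphi=\infty$ outside $[-3,3]$. Let $\psi(u):=\int_0^1\varphi(u)\,dx$, and let $\widehat J$ be a quadratic function with
$$
\nabla\widehat J(u)(x)=-x-\langle u\rangle+(1-h)/2 .
$$
Define $u_h:=jh$ on $(jh,(j+1)h)$. Then $\nabla\widehat J(u_h)(x)=-x$. Since $(j+1/2)h\in\partial\varphi(jh)$, the control $u_h$ is a discrete critical point.

Let $u=\mathrm{prox}_{\psi/\tau}(v)$ satisfy $\|u-u_h\|\le1$. Put $c:=\langle u-u_h\rangle$ and $r:=\tau(v-u)+\nabla\widehat J(u)$. Then $x+c+r(x)\in\partial\varphi(u(x))$.

Let $w(x)\in[-1,2]$ be the multiple of $h$ nearest to $x+c$. By periodicity, $\langle w\rangle=1/2+c=\langle u\rangle+h/2$. The subgradient inclusion gives $|u-w|\le|r|+h$. It also gives $u=w$ wherever $|r|<\operatorname{dist}(x+c,h(\mathbb Z+1/2))$. This distance exceeds $h/8$ outside a set of measure $1/4$, so $|u-w|\le9|r|$ outside that set. Hence $h/2\le9\|r\|+h/4$, that is,
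$$
\chi_{\rm nor}(v;\tau)\ge h/36 .
$$

### 4.2 Canonical criticality measure-based error estimates

Theorem 1 and (5) give
$$
\tau\chi_{\rm can}(\widetilde u_h;\tau)\le\chi_{{\rm nor},h}(v_h;\tau)+C(\rho(h)+h^\gamma).
$$
We now add integral constraints, whose proximity operators are not pointwise. In this setting, the bounds need only belong to $H^1(D)\cap L^\infty(D)$.

**Assumption 4.** We have $m=1$, $\alpha=0$, and $\beta\ge0$. The bounds $\mathfrak l,\mathfrak u\in H^1(D)\cap L^\infty(D)$ satisfy $\mathfrak l\le0\le\mathfrak u$. For finitely many $i$, possibly none, let
$$
\phi_i(u):=\int_D(\kappa_iu+\nu_i|u|)\,dx-\omega_i,\qquad\kappa_i,\omega_i\in\mathbb R,\quad\nu_i\ge0 .
$$
We have $\psi(u)=\beta\|u\|_{L^1(D)}$ if $\mathfrak l\le u\le\mathfrak u$ and all $\phi_i(u)\le0$, and $\psi(u)=\infty$ otherwise. The function $\psi_h$ is defined on $U_h$ in the same way, with the bounds $\Pi_h\mathfrak l$ and $\Pi_h\mathfrak u$.

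For $u_h\in\mathrm{dom}(\psi_h)$, define the rescaled control
$$
\widehat u_h:=\begin{cases}u_h\,\mathfrak u/\Pi_h\mathfrak u&\text{where }u_h>0,\\ u_h\,\mathfrak l/\Pi_h\mathfrak l&\text{where }u_h<0,\\0&\text{elsewhere.}\end{cases}
$$
For constant bounds, $\widehat u_h=u_h$. In general, $\mathfrak l\le\widehat u_h\le\mathfrak u$ and $\Pi_h|\widehat u_h|=|u_h|$. We also have $|\widehat u_h-u_h|\le|\mathfrak l-\Pi_h\mathfrak l|+|\mathfrak u-\Pi_h\mathfrak u|$. Thus
$$
\Pi_h\widehat u_h=u_h,\qquad\psi(\widehat u_h)=\psi_h(u_h),\qquad\|\widehat u_h-u_h\|\le Ch. \tag{13}
$$

**Theorem 2.** *Let $\tau>0$, and let Assumptions 1, 2, and 4 hold. Let $v_h\in U_h$ and $u_h:=\mathrm{prox}_{\psi_h/\tau}(v_h)$. Then there is $v\in U$ with $\mathrm{prox}_{\psi/\tau}(v)=\widehat u_h$ and*
$$
\tau\chi_{\rm can}(\widehat u_h;\tau)\le\chi_{\rm nor}(v;\tau)\le\chi_{{\rm nor},h}(v_h;\tau)+\rho(h)+Ch^{\min\{s,3/2\}} .
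$$

*Proof.* For multipliers $\mu_i\ge0$, put $c^\pm:=\sum_i\mu_i\kappa_i\pm(\beta+\sum_i\mu_i\nu_i)$. For $\lambda\in U$, maximizing $(\lambda,u)-\beta\|u\|_{L^1}-\sum_i\mu_i\phi_i(u)$ pointwise over $\mathfrak l\le u\le\mathfrak u$ gives the value
$$
\Psi_\mu(\lambda):=\sum_i\mu_i\omega_i+\int_D\big(\mathfrak u\,(\lambda-c^+)_++|\mathfrak l|\,(c^--\lambda)_+\big)\,dx .
$$
For $\lambda\in U_h$, this value is unchanged if the bounds are replaced by their cell averages. Weak duality and linear programming duality therefore show that the convex conjugates satisfy
$$
\psi^*\le\Psi_\mu\ \text{ on }U,\qquad\psi_h^*=\min_{\mu\ge0}\Psi_\mu\ \text{ on }U_h . \tag{14}
$$

Use the notation of Lemma 4, and choose $\mu$ with $\Psi_\mu(p_h)=\psi_h^*(p_h)$. With $u:=\widehat u_h$, we have
$$
\begin{aligned}
\Psi_\mu(\lambda)+\psi(u)-(\lambda,u)=-\sum_i\mu_i\phi_i(u)&+\int_D\big((\mathfrak u-u_+)(\lambda-c^+)_++u_+(c^+-\lambda)_+\big)\,dx\\
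&+\int_D\big((|\mathfrak l|-u_-)(c^--\lambda)_++u_-(\lambda-c^-)_+\big)\,dx .
\end{aligned}
$$
All terms on the right are nonnegative. They vanish for $\lambda=p_h$, because of (13) and $p_h\in\partial\psi_h(u_h)$. They therefore vanish whenever $\lambda-c^\pm$ has pointwise the same sign as $p_h-c^\pm$. By (14), every such $\lambda$ lies in $\partial\psi(\widehat u_h)$.

Let $a_K:=\|\Sigma_hg\|_{L^\infty(K)}$. Define $p:=p_h$ on the cells where $|p_h-c^+|\le a_K$ or $|p_h-c^-|\le a_K$, and $p:=p_h-\Sigma_hg$ on all other cells. The signs are preserved, so $p\in\partial\psi(\widehat u_h)$. Hence $v:=\widehat u_h+p/\tau$ satisfies $\mathrm{prox}_{\psi/\tau}(v)=\widehat u_h$.

Apply Lemma 2 with $f=-g$, $q=p_h$, and $c=c^\pm$. Its constant does not depend on the level, so no bound on $\mu$ is needed. Together with (4), it gives
$$
\|(I-\Pi_h)(p+g)\|\le Ch^s+\sqrt{Ch^\gamma(h^\gamma+\varepsilon)} .
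$$
By (13) and Assumption 2(b), $\|G(\widehat u_h)-g\|\le Ch^\gamma$. Lemma 4, (5), and (6) complete the proof. ∎

In Example 1, we have $\widehat u_h=u_h$ and, for small $h$,
$$
\chi_{\rm can}(u_h;\tau)=\theta(x_h)^{3/2}/(\sqrt3\,\tau),\qquad\theta(x_h)\ge e^{-3}h/2 .
$$
The order $3/2$ in Theorem 2 is therefore attained.

### 4.3 Gap function-based error estimates

For the projection of $u_h$ onto the feasible set, [11, Thm. 3] gives a first-order estimate. Rescaling gives second order.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let the meshes be quasi-uniform. Suppose that Assumption 2 holds with both $s$ and $\gamma$ replaced by $2$. Then for all $u_h\in\mathrm{dom}(\psi_h)$,*
$$
\chi_{\rm gap}(\widehat u_h)\le\chi_{{\rm gap},h}(u_h)+\|\mathfrak u-\mathfrak l\|\,\rho(h)+Ch^2 .
$$

*Proof.* Let $g:=\nabla\widehat J(u_h)$. By (13) and Assumption 2,
$$
\|\nabla\widehat J(\widehat u_h)-g\|\le Ch^2,\qquad(g,\widehat u_h-u_h)=(g-\Pi_hg,\widehat u_h-u_h)\le Ch^2 .
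$$
The domains of $\psi$ and $\psi_h$ have diameter at most $\|\mathfrak u-\mathfrak l\|$. Hence
$$
\begin{aligned}
\chi_{\rm gap}(\widehat u_h)&\le(g,u_h)+\psi_h(u_h)+\psi^*(-g)+Ch^2,\\
\chi_{{\rm gap},h}(u_h)&\ge(g,u_h)+\psi_h(u_h)+\psi_h^*(-\Pi_hg)-\|\mathfrak u-\mathfrak l\|\rho(h).
\end{aligned}
$$
By (14), it suffices to prove $\Psi_\mu(-g)-\Psi_\mu(-\Pi_hg)\le Ch^2$ uniformly in $\mu$.

This difference is the sum of two terms of the form $(w,F(g)-F(\Pi_hg))$. Here $w\in\{\mathfrak u,|\mathfrak l|\}$, and $F:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz. We may assume $F(0)=0$. Define the Jensen gap
$$
\mathcal E(A):=\int_AF(g)\,dx-|A|F(g_A)\ge0 .
$$
Splitting $w=(w-\Pi_hw)+\Pi_hw$ gives
$$
(w,F(g)-F(\Pi_hg))\le Ch^2+\|w\|_{L^\infty(D)}\sum_K\mathcal E(K).
$$

Extend $g$ boundedly to $H^2(\mathbb R^d)$, with support in a fixed ball. By convexity, $\mathcal E$ is superadditive on disjoint sets and thus monotone. Each cell $K$ is contained in the closed ball $B_h(x)$ of radius $h$ about any $x\in K$. Quasi-uniformity and Fubini's theorem give
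$$
\begin{aligned}
\sum_K\mathcal E(K)&\le C\int_{\mathbb R^d}\frac{\mathcal E(B_h(x))}{|B_h(x)|}\,dx=C\int_{\mathbb R^d}\big(F(g(x))-F(g_{B_h(x)})\big)\,dx\\
&\le C\int_{\mathbb R^d}|g(x)-g_{B_h(x)}|\,dx\le Ch^2\|\nabla^2g\|_{L^1(\mathbb R^d)}\le Ch^2 .
\end{aligned}
$$
The penultimate inequality follows from Taylor's formula, because the linear term has mean zero over a ball. ∎

In Example 1, $\chi_{\rm gap}(u_h)=\theta(x_h)^2/2\ge e^{-6}h^2/8$ for small $h$. Second order is therefore optimal.

## 5 Applications

### 5.1 PDE-constrained optimization

Let $D$ be convex, $d\le3$, and $m=1$, and let the meshes be quasi-uniform. Given $\widehat y,f\in L^2(D)$ and $\kappa\ge0$, define $\widehat J(u):=\frac12\|y-\widehat y\|^2$, where $y\in H_0^1(D)$ solves
$$
-\Delta y+\kappa y^3=u+f\qquad\text{or}\qquad-\Delta y+uy=f .
$$
Define $\widehat J_h$ by the Galerkin method with continuous piecewise affine elements. Suppose that the domains of $\psi$ and all $\psi_h$ lie in a bounded set $W\subset L^\infty(D)$. In the bilinear case, let $W$ consist of nonnegative functions. The implicit function theorem gives Assumption 1(b) on an $L^2$-neighborhood of $W$. The remaining estimates follow from standard arguments.

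**Lemma 6.** *For all $u,u'\in W$,*
$$
\|\nabla\widehat J(u)\|_{H^2}\le C,\qquad\|\nabla\widehat J(u)-\nabla\widehat J(u')\|\le C\|u-u'\|_{H^{-1}},\qquad\|\nabla\widehat J_h(u)-\nabla\widehat J(u)\|\le Ch^2 .
$$

*Proof.* The adjoint $z\in H_0^1(D)$ solves $-\Delta z+az=y-\widehat y$, with $a=3\kappa y^2$ or $a=u$, respectively. The gradient is $z$ or $-yz$. Energy estimates, the embedding $H^1\subset L^6$, and $H^2$-regularity on convex domains [6, Thm. 3.2.1.2] bound $y$ and $z$ in $H^2(D)\subset L^\infty(D)$. Since $H^2(D)$ is an algebra, the first estimate follows.

Multiplication by an $H^2$-function is bounded on $H_0^1(D)$ and hence on $H^{-1}(D)$. Subtracting the state equations for $u$ and $u'$ and using monotonicity gives $\|y-y'\|_{H^1}\le C\|u-u'\|_{H^{-1}}$. The equation
$$
(-\Delta+a)(z-z')=y-y'-(a-a')z'
$$
gives the same bound for $z-z'$. This proves the second estimate.

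The discrete states $y_h$ are bounded in $H^1$, so monotonicity and Céa's argument give $\|y-y_h\|_{H^1}\le Ch$. With the nodal interpolant $I_h$, an inverse estimate yields
$$
\|y_h-I_hy\|_{L^\infty}\le Ch^{-d/6}\|y_h-I_hy\|_{L^6}\le C .
$$
The error $y-y_h$ satisfies Galerkin orthogonality for $-\Delta+\bar a$, where $\bar a=\kappa(y^2+yy_h+y_h^2)$ or $\bar a=u$. This coefficient is nonnegative and uniformly bounded. The Aubin–Nitsche argument gives $\|y-y_h\|\le Ch^2$.

The discrete adjoint $z_h$ is the Galerkin solution of the adjoint equation with $y$ replaced by $y_h$. The exact solution of that equation is bounded in $H^2$ and lies within $L^2$-distance $C\|y-y_h\|$ of $z$. Thus $\|z-z_h\|\le Ch^2$. Since $\nabla\widehat J_h(u)$ equals $z_h$ or $-y_hz_h$, the third estimate follows. ∎

We have $\|w\|_{H^{-1}}\le C(\|\Pi_hw\|+h\|w\|)$ for all $w\in U$. Lemma 6 therefore gives $\rho(h)=Ch^2$ and Assumption 2 with $\alpha=0$, both for $s=7/4$ and in the form required by Theorem 3.

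### 5.2 Sparsity-promoting regularizers and polyhedral constraints

Let $A$ be symmetric positive semidefinite, let $E$ be a matrix, and let $a_i\in\mathbb R^m$ be finitely many vectors. For $\zeta=(\zeta',\zeta'')$, define
$$
\varphi(u,\zeta):=\begin{cases}\frac12u^\top Au+\max_i\{a_i^\top u+\zeta_i'\}&\text{if }Eu\le\zeta'',\\ \infty&\text{otherwise.}\end{cases}
$$
Let $B$ be the polyhedron of parameters for which the constraint is feasible. For $b\in H^s(D)^k$ with values in $B$, put
$$
\psi(u):=\int_D\varphi(u,b)\,dx,\qquad\psi_h(u_h):=\int_D\varphi(u_h,\Pi_hb)\,dx .
$$

These functions satisfy Assumption 3. Indeed, let $P(v,\zeta)$ be the unique minimizer of $\frac\tau2|u-v|^2+\varphi(u,\zeta)$. For each choice of active indices, the optimality conditions are linear equations and inequalities in $v$, $\zeta$, $u$, and the multipliers. The graph of $P$ is thus a finite union of polyhedra. A function with a convex graph is affine, which gives part (a). Pointwise minimization gives part (b).

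This class includes simplex constraints, elastic net penalties, and multibang penalties. It also includes the $L^1$-penalty with box constraints from [11], for any bounds $\mathfrak l\le\mathfrak u$ in $H^s(D)$. The bounds may touch or change sign.

All three test problems in [11, sect. 6] satisfy the hypotheses of Theorems 2 and 3. Theorem 1 applies directly to the linear one. The other two have the upper bound $\max\{0,20x_1-5\}$. For them, Theorem 1 applies on meshes that resolve the line $x_1=1/4$, with $b:=20x_1-5$ and the maximum absorbed into $P$. At every discrete critical point of these problems, we obtain
$$
\chi_{\rm nor}(\widetilde v_h;\tau)=O(h^{3/2}),\qquad\chi_{\rm can}(\widehat u_h;\tau)=O(h^{3/2}),\qquad\chi_{\rm gap}(\widehat u_h)=O(h^2).
$$
The corresponding bounds in [11] are all $O(h)$.

## 6 Discussion

The first-order error in (2) can be removed except on cells where the gradient or the data cross one of finitely many hyperplanes. Sobolev regularity alone limits the effect of these cells to order $\min\{s,3/2\}$. Preserving cell averages keeps the change in the gradient equally small. The examples show that this exponent is optimal, and that a uniform order above one needs both extra regularity and a restriction on $\psi$.

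Several questions remain open. At $s=3/2$, our argument gives every order below $3/2$ but does not decide the endpoint. The constant in Theorem 1 involves Hoffman constants, which may be large when $P$ has many pieces, and we have not assessed it numerically. Finally, curved constraints and regularizers, such as Euclidean balls and group sparsity penalties, lie outside Assumptions 3 and 4.
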